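# A Short Proof of the Regret Bound for Multi-Objective Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Jiang et al. (2023), the multi-objective regret bound for Doubly Regularized Online Mirror Multiple Descent. The original argument converts the regret into a max-min form and then analyzes mirror descent through summation by parts. We show that both stages can be dropped. A single invariant, preserved at each round by checking the sign of one number, yields the bound directly from the definition of the regret. The constants and the generality of the theorem are unchanged, and the same invariant covers strongly convex losses.

## 1 Introduction

A learner that acts on streaming data is often judged by several criteria at once, such as accuracy and model size, or the losses of several tasks. When the criteria compete, the natural benchmark is the Pareto front of the cumulative loss.

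Jiang et al. (2023) formalized this problem as Multi-Objective Online Convex Optimization (MO-OCO). They showed that composing gradients with the min-norm rule of Désidéri (2012) can produce linear regret. Their remedy, Doubly Regularized Online Mirror Multiple Descent (DR-OMMD), also penalizes the distance from the composite weights to a fixed preference. Their main theorem is a data-dependent regret bound for this algorithm, which becomes $O(\sqrt T)$ after tuning.

Their proof has two stages. First, two lemmas establish an exact max-min formula for the regret. Second, that formula is bounded by the usual analysis of mirror descent, in which one-round inequalities are divided by the step sizes and summed by parts.

In this paper, we prove the theorem by one induction. Fix a comparator $u$, and let $E_t$ be the preference-weighted regret against $u$ after $t$ rounds, minus the per-round terms of the desired bound. Let $B_R$ be the Bregman divergence of the algorithm, which is at most $\gamma D$ on the decision set. We show that

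$$B_R(u,x_{t+1})+\eta_tE_t\le\gamma D .$$

A mirror step cannot increase the left side. Lowering the step size $\eta_t$ can increase it only when the excess is negative, and then the inequality holds automatically. The theorem follows because some objective has regret no larger than the weighted average.

The complete proof, given in Appendix C, takes about half a page and invokes no earlier regret bound or auxiliary lemma. Its one-round estimate and its final averaging step are known ideas, which we credit in Appendix A.

## 2 Preliminaries

This section fixes the notation that we need from two areas.

### 2.1 Multi-Objective Optimization

Let $\mathcal X\subset\mathbb R^n$ be convex and compact, and let $\mathcal S_m$ be the probability simplex in $\mathbb R^m$.

**Definition 1 (Pareto optimality).** Given losses $f^1,\dots,f^m$ on $\mathcal X$, a point $x$ dominates $x'$ if $f^i(x)\le f^i(x')$ for every $i$, with at least one strict inequality. The Pareto set consists of the undominated points of $\mathcal X$.

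### 2.2 Online Convex Optimization

**Online Mirror Descent (OMD)** measures movement by the Bregman divergence of a differentiable regularizer $R$,

$$B_R(x,z)=R(x)-R(z)-\langle\nabla R(z),x-z\rangle .$$

Given a vector $g_t$ and a step size $\eta_t>0$, it moves from $x_t$ to

$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta_t\langle g_t,x\rangle+B_R(x,x_t).\tag{1}$$

## 3 Multi-Objective Online Convex Optimization

This section recalls the framework of Jiang et al. (2023).

**Framework overview.** In round $t=1,\dots,T$, the learner plays $x_t\in\mathcal X$ and then observes a loss $F_t=(f_t^1,\dots,f_t^m)$ with convex, differentiable components. We write $\nabla F_t(x)$ for the matrix with columns $\nabla f_t^i(x)$, and $\mathcal X^*$ for the Pareto set of $\sum_{t=1}^TF_t$.

**Definition 2 (Multi-objective regret).** The regret is the sequence-wise Pareto suboptimality gap

$$R_{\rm II}(T)=\inf\Big\{\epsilon\ge0:\ \forall u\in\mathcal X^*\ \ \exists i,\quad \sum_{t=1}^T\big(f_t^i(x_t)-f_t^i(u)\big)<\epsilon\Big\}.$$

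***Remark.*** To bound an infimum from above, it suffices to exhibit feasible values. We therefore need one good objective for each comparator, and no exact formula for $R_{\rm II}(T)$.

## 4 Doubly Regularized Online Mirror Multiple Descent

This section states the algorithm and its guarantee, and compares the proofs.

### 4.1 The Algorithm

DR-OMMD takes a starting point $x_1\in\mathcal X$, a preference $\lambda_0\in\mathcal S_m$, regularization strengths $\alpha_t$, and step sizes $\eta_t$. In round $t$ it computes

$$\lambda_t\in\arg\min_{\lambda\in\mathcal S_m}\ \|\nabla F_t(x_t)\lambda\|_2^2+\alpha_t\|\lambda-\lambda_0\|_1,\qquad g_t=\nabla F_t(x_t)\lambda_t,\tag{2}$$

and then applies (1).

### 4.2 Theoretical Analysis

The assumptions are those of Jiang et al. (2023).

**Assumption 1.** For all $x,y,z\in\mathcal X$, we have $B_R(x,z)\ge\frac12\|x-z\|_2^2$ and $B_R(x,z)-B_R(y,z)\le\gamma\|x-y\|$.

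**Assumption 2.** For all $t$, $i$ and $x\in\mathcal X$, we have $\|\nabla f_t^i(x)\|_2\le G$.

**Theorem 1 (Jiang et al., 2023, Theorem 1).** *Let Assumption 1 hold, let $\mathcal X$ have diameter $D$ in the norm $\|\cdot\|$, and let $|f_t^i|\le F$ on $\mathcal X$ for all $t$ and $i$. For every $\lambda_0\in\mathcal S_m$ and all step sizes $\eta_1\ge\dots\ge\eta_T>0$, DR-OMMD satisfies*

$$R_{\rm II}(T)\le\frac{\gamma D}{\eta_T}+\sum_{t=1}^T\frac{\eta_t}{2}\Big(\|\nabla F_t(x_t)\lambda_t\|_2^2+\frac{4F}{\eta_t}\|\lambda_t-\lambda_0\|_1\Big).$$

***Remark.*** (i) Assumption 2 is needed only to deduce the $O(\sqrt T)$ rates (Appendix B.1).

(ii) The original statement leaves the monotonicity of the step sizes implicit. The original proof uses it, and the bound is false without it (Appendix B.2).

**Comparison with earlier proofs.** The following table lists the work done for each part of the argument. Both proofs pass from $\lambda_t$ to $\lambda_0$ in the same way.

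| Part | Jiang et al. (2023) | This paper |
|---|---|---|
| From Pareto regret to a scalar | Max-min formula, via two lemmas, case analyses and a linear relaxation | Some coordinate is at most the weighted average |
| One round | Split at $x_{t+1}$, then use optimality, the three-point identity and Young's inequality | Complete a square and expand at the minimizer |
| All rounds | Sum by parts, bound $T$ divergences, and telescope the coefficients | Check the sign of $E_{t-1}$ |

The shortest alternative that we can assemble from the literature replaces the first row by the scalarization inequality of Guan & Xu (2026). It then quotes the textbook OMD bound (Orabona, 2019), whose proof still consists of the second and third rows. Our argument removes the summation by parts from this route as well.

## 5 Conclusions

We have derived the regret bound of DR-OMMD from a single invariant, with the original constants and without a max-min representation of the regret. Since the induction is a statement about real sequences, it applies to any method that satisfies the same one-round inequality with a bounded divergence.

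# Appendix

Appendix A discusses earlier work and the origin of each ingredient. Appendix B justifies the remarks after Theorem 1. Appendix C proves Theorem 1 and does not depend on the other appendices. Appendix D treats strongly convex losses.

## A Related Work

Two lines of research bear on the proof.

### A.1 Online Learning

The one-round inequality for mirror descent is classical (Beck & Teboulle, 2003). Our derivation uses the invariance of Bregman divergences under affine terms, which is the idea behind the three-point property (Chen & Teboulle, 1993; Tseng, 2008). Decreasing step sizes are usually handled through summation by parts (Zinkevich, 2003; Orabona, 2019). Bansal & Gupta (2017) analyze constant-step mirror descent with the potential $B_R(u,x_t)/\eta$, and for constant steps our induction reduces to their argument. Fang et al. (2020) accommodate changing step sizes by modifying the algorithm.

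The closest precedent for our induction is the analysis of exponential weights by Chernov & Zhdanov (2010), also presented in Chernov (2010). Their invariant likewise involves the current step size times the excess regret. Our argument differs in two respects. First, it treats constrained mirror descent with a general regularizer, one comparator at a time. Second, it absorbs a decrease of the step size by a sign check, where they apply Jensen's inequality across the experts. We are not aware of an earlier use of this induction for OMD.

### A.2 Multi-Objective Online Learning and Bandits

The framework, the algorithm and Theorem 1 are due to Jiang et al. (2023), as is the idea of paying $2F\|\lambda_t-\lambda_0\|_1$ to exchange the weights. For bandits with finitely many arms, Xu & Klabjan (2023) bound Pareto regret by the regret of any one coordinate. Guan & Xu (2026) prove a max-min formula in that setting and extend the comparison to any fixed weighted average. The last step of our proof is this comparison, read directly from Definition 2.

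## B More Details of the Theoretical Results

### B.1 The Tuned Rates

**Corollary 1.** *In the setting of Theorem 1, let Assumption 2 hold and set $\alpha_t=4F/\eta_t$. Then $R_{\rm II}(T)\le G\sqrt{2\gamma DT}$ for $\eta_t=\frac{\sqrt{2\gamma D}}{G\sqrt T}$, and $R_{\rm II}(T)\le\frac32G\sqrt{2\gamma DT}$ for $\eta_t=\frac{\sqrt{2\gamma D}}{G\sqrt t}$.*

*Proof.* The bracket in Theorem 1 is the minimum value in (2), so it is at most $\|\nabla F_t(x_t)\lambda_0\|_2^2\le G^2$. Hence $R_{\rm II}(T)\le\gamma D/\eta_T+\frac{G^2}{2}\sum_t\eta_t$. Substitute the step sizes, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ in the second case. ∎

### B.2 Increasing Step Sizes May Violate the Bound

**Problem instance.** Take $\mathcal X=[0,1]$ and $R(x)=x^2/2$ on $\mathcal X$, so that $\gamma=D=1$. Let $T=2$, $x_1=1$ and $\alpha_t>0$. For every $i$, let $f_1^i(x)=x$ and $f_2^i(x)=0$. Then $\lambda_t=\lambda_0$, $\mathcal X^*=\{0\}$ and $R_{\rm II}(2)=1$. With $\eta_1=1$ and $\eta_2=4$, the right side of Theorem 1 equals $\frac14+\frac12<1$.

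## C Proof of Theorem 1

*Proof.* Fix $u\in\mathcal X$, and put $b_t=B_R(u,x_t)$ and $d_t=F_t(x_t)-F_t(u)$. Assumption 1 with $x=u$ and $y=z=x_t$ gives $0\le b_t\le\gamma D$. Define the excess of round $t$ and its running total by

$$e_t=\lambda_0^\top d_t-\frac{\eta_t}{2}\|g_t\|_2^2-2F\|\lambda_t-\lambda_0\|_1,\qquad E_t=\sum_{s=1}^te_s,\qquad E_0=0 .$$

**One round.** The entries of $d_t$ lie in $[-2F,2F]$, and $g_t$ is the gradient of the convex function $\lambda_t^\top F_t$ at $x_t$. Therefore

$$\lambda_0^\top d_t-2F\|\lambda_t-\lambda_0\|_1\le\lambda_t^\top d_t\le\langle g_t,x_t-u\rangle.\tag{3}$$

By (1), the point $x_{t+1}$ minimizes over $\mathcal X$ the function

$$h(x)=B_R(x,x_t)+\eta_t\langle g_t,x-x_t\rangle+\frac{\eta_t^2}{2}\|g_t\|_2^2 .$$

By Assumption 1, $h(x)\ge\frac12\|x-x_t+\eta_tg_t\|_2^2\ge0$. Since $h-R$ is affine, $h$ and $R$ have the same Bregman divergence, so

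$$b_{t+1}=h(u)-h(x_{t+1})-\langle\nabla h(x_{t+1}),u-x_{t+1}\rangle\le h(u)\le b_t-\eta_te_t.\tag{4}$$

The first inequality holds because $h\ge0$ and the derivative of $h$ at its minimizer, in the direction of $u$, is nonnegative. The second is (3).

**The invariant.** We show by induction on $t\ge1$ that

$$b_{t+1}+\eta_tE_t\le\gamma D.\tag{5}$$

By (4), the left side is at most $b_t+\eta_tE_{t-1}$.

- If $E_{t-1}\le0$, which includes the case $t=1$, this is at most $b_t\le\gamma D$.
- If $E_{t-1}>0$, it is at most $b_t+\eta_{t-1}E_{t-1}\le\gamma D$, by $\eta_t\le\eta_{t-1}$ and the induction hypothesis.

**The regret.** Let $C\ge0$ be the right side of Theorem 1. Since $b_{T+1}\ge0$, (5) gives $E_T\le\gamma D/\eta_T$, that is,

$$\lambda_0^\top\sum_{t=1}^Td_t\le C.\tag{6}$$

As $\lambda_0\in\mathcal S_m$, some coordinate of $\sum_td_t$ is at most $C$. This holds for every $u\in\mathcal X$, so every $\epsilon>C$ is feasible in Definition 2. Hence $R_{\rm II}(T)\le C$. ∎

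***Remark.*** (i) The max-min expression used by Jiang et al. (2023) is $\max\{\sup_{u\in\mathcal X^*}\inf_{\lambda\in\mathcal S_m}\lambda^\top\sum_td_t,\,0\}$. Inequality (6) bounds it by $C$ as well, so the proof covers both forms of the regret without using their equivalence.

(ii) Let $k\le T$ be the last round with $E_{k-1}\le0$. Starting the induction at $k$ gives $E_T\le B_R(u,x_k)/\eta_T$. Thus, for each comparator, the diameter bound is needed at only one round. Summation by parts uses it at every round in which the step size drops.

## D The Strongly Convex Setting

The same quantity proves Theorem 3 of Jiang et al. (2023), without its additive term $\frac H2\|x_1-x^*\|_2^2$. This agrees with the scalar bound of Hazan et al. (2007).

**Theorem 2.** *Let every $f_t^i$ be $H$-strongly convex with $|f_t^i|\le F$ on $\mathcal X$. For $R(x)=\frac12\|x\|_2^2$ and $\eta_t=\frac1{Ht}$, DR-OMMD satisfies*

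$$R_{\rm II}(T)\le\sum_{t=1}^T\frac1{2Ht}\Big(\|\nabla F_t(x_t)\lambda_t\|_2^2+4FHt\,\|\lambda_t-\lambda_0\|_1\Big).$$

*Proof.* Keep the notation of Appendix C, where now $b_t=\frac12\|u-x_t\|_2^2$. Strong convexity allows us to subtract $Hb_t$ from the right side of (3), so (4) becomes $b_{t+1}+\eta_te_t\le(1-\frac1t)b_t$. In particular, $b_2+\eta_1E_1\le0$. For $t\ge2$ we have $\eta_t=(1-\frac1t)\eta_{t-1}$, and thus

$$b_{t+1}+\eta_tE_t\le\Big(1-\frac1t\Big)\big(b_t+\eta_{t-1}E_{t-1}\big).$$

By induction the left side is at most $0$, so $E_T\le0$. The last step of Appendix C now gives the claim. ∎
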